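\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\E{{\mathbb{E}}}
\def\uG{\overline{G}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{open}{Open problem}

\title{How many dimensions does a reliable embedding\\ of a relation need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the robustness of a Euclidean embedding of a directed graph depends on its dimension. If the graph has $n$ nodes and its adjacency matrix has largest singular value $\sigma_1$, we show that in every dimension $d \geq C\sigma_1$ it has distance and similarity embeddings of robustness $\Omega(\sigma_1^{-1/2}(\sigma_1/n)^{C\sigma_1/d})$. We also show that both the range of $d$ and the robustness are optimal, up to the values of the absolute constants.
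\end{abstract}

\section{Introduction}

A relation on a set of entities, such as {\tt cites} or {\tt is-relevant-to}, is a directed graph. Knowledge bases and retrieval systems often store such a graph geometrically. Each entity $u$ receives a vector $x_u \in \R^d$ for its role as a source and a vector $y_u \in \R^d$ for its role as a target, with the aim that
$$ (u,v) \mbox{ is an edge} \ \ \Longleftrightarrow \ \ x_u \mbox{ is close to } y_v .$$
Closeness is measured either by Euclidean distance or by dot product, giving the {\it distance embeddings} and {\it similarity embeddings} of Bhattacharjee and Dasgupta~\cite{BD20}.

Those authors judge an embedding by its dimension $d$ and by its {\it robustness} $\delta$, the relative gap between edges and non-edges. The two are in tension. For sparse graphs, polynomial interpolation gives very low dimension but a minute gap, while random projection gives a large gap in a dimension that grows with the number of entities. This raises three questions.
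\begin{enumerate}
\item How robust can an embedding be if its dimension is unrestricted?
\item How much of that robustness survives in a prescribed dimension $d$?
\item How many bits are needed to write down the resulting vectors?
\end{enumerate}
Our main concern is the second, which we answer for the whole range of $d$.

\subsection{Related work}

The general existence theorem for directed embeddings is the following.
\begin{thm}[\cite{BD20}]
A directed graph whose adjacency matrix has rank $r \geq 2$ and largest singular value $\sigma_1$ has $(1/\sigma_1)$-robust distance and similarity embeddings into the unit sphere of $\R^r$.
\label{thm:BD}
\end{thm}
By random projection, the same paper obtains robustness $\Omega(1/\sigma_1)$ in dimension $O(\sigma_1^2 \log n)$, where $n$ is the number of nodes. Work on factorization norms gives more. Tomon~\cite{T25} (see also~\cite{BHT25}) bounds the $\gamma_2$ norm of a Boolean matrix by twice the square root of its degeneracy, and the degeneracy is at most $\sigma_1$. This yields robustness $\Omega(\sigma_1^{-1/2})$, which random projection preserves in dimension $O(\sigma_1 \log n)$.

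If robustness is ignored, a graph of outdegree at most $k$ can be embedded in dimension $2k+1$, by the polynomial construction of Alon, Frankl and R\"odl~\cite{AFR85}; see also~\cite{CMST20,W26}. Interest in retrieval models~\cite{WBNL25} has recently led to a closer look at what lies between these extremes. The strongest results we know of are due to Bangachev, Bresler, Kogan and Polyanskiy. They say that a Boolean matrix has {\it margin} $\mu$ in dimension $d$ if its rows and columns can be assigned unit vectors in $\R^d$ with dot products $\geq \mu$ at the ones and $\leq -\mu$ at the zeros. Such vectors have robustness $2\mu$.
\begin{thm}[\cite{BBKP26}]
An $N \times n$ Boolean matrix with $k \geq 2$ ones in each row has margin
\begin{enumerate}
\item[(a)] at least $(2n)^{-2k}(2k)^{-1/4}$ in dimension $2k+1$;
\item[(b)] $\Omega\big(k^{-1/2}(1-k/r)(nN)^{-2/(r-k)}\big)$ in dimension $d \geq (k^2+5k+7)/2$, where $r = \sqrt{2d}+O(1)$;
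\item[(c)] $\Omega(k^{-1/2})$ in dimension $O(k \log (en/k))$.
\end{enumerate}
\label{thm:BBKP}
\end{thm}
When $d$ is well below both $k^2$ and $k\log(n/k)$, only the guarantee $n^{-O(k)}$ of part (a) applies.

The same authors show that for the matrix containing all $N = \binom{n}{k}$ possible rows, margin $\mu$ requires $d = \Omega\big(k\log(n/k)/\log(1+2/(\mu\sqrt{k}))\big)$. Our lower bound has the same form, but holds for a matrix with only $n$ rows and with sparse columns as well. The distinction matters for graphs: in terms of the number of nodes, their numerator is $O(\log N)$ and has no factor of $k$.

\subsection{Overview of results}

Let $G$ be a directed graph with $n$ nodes and at least one edge. Write $\Delta_+$ and $\Delta_-$ for its maximum outdegree and indegree, and set
$$ \kappa = \min(\sigma_1, \Delta_+, \Delta_-), \qquad \mbox{so that } 1 \leq \kappa \leq n .$$

As a first step, we replace $1/\sigma_1$ by $1/\sqrt{\sigma_1}$ in Theorem~\ref{thm:BD}, keeping the dimension (Theorem~\ref{thm:sqrt}). The order of magnitude here is already implicit in~\cite{T25}; the leading constant $1$ is the best possible (Corollary~\ref{cor:projective}).

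Our main result (Theorem~\ref{thm:main}) is that in {\it every} dimension $d \geq C\kappa$, there is an embedding of robustness
$$ \delta \ \geq \ \frac{1}{C\sqrt{\kappa}} \left(\frac{\kappa}{n}\right)^{C\kappa/d}, $$
where $C$ is an absolute constant. Thus $O(\kappa/\epsilon)$ dimensions suffice to come within a factor $O(n^{\epsilon})$ of $1/\sqrt{\kappa}$, for any $0 < \epsilon \leq 1$. For graphs of outdegree $k$, this improves the robustness in dimension $O(k)$ from $n^{-O(k)}$ to $n^{-O(1)}$. It also lowers the starting dimension in Theorem~\ref{thm:BBKP}(b) from order $k^2$ to order $k$, and replaces the exponent $O(1/\sqrt{d})$ by $O(k/d)$. Each vector can be stored in $O(d + \kappa \log n)$ bits (Corollary~\ref{cor:bits}).

We then prove a matching lower bound (Theorem~\ref{thm:lower}). Together, these results show that for $k$ above an absolute constant, the worst-case robustness over $n$-node graphs with $\kappa \leq k$ is
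$$ \Theta(k^{-1/2}) \cdot (k/n)^{\Theta(k/d)} \qquad \mbox{for all } d \geq Ck, $$
and that below a smaller multiple of $k$ there may be no embedding at all. We have not tried to optimize the constants, and the ones we obtain are large.

\section{Robust embeddings}

Throughout, $G = (V,E)$ has $n$ nodes and adjacency matrix $A$. Self-loops are allowed, and a {\it non-edge} is any pair in $(V \times V) \setminus E$. We use the definitions of~\cite{BD20}.

\begin{defn}
Consider vectors $x_u, y_u \in \R^d$, for $u \in V$, and a threshold $t$.
\begin{enumerate}
\item They form a \emph{distance embedding} of $G$ if $\|x_u - y_v\| \leq t$ exactly when $(u,v) \in E$. It is \emph{$\delta$-robust} if every non-edge has $\|x_u - y_v\|^2 \geq (1+\delta)t^2$.
\item They form a \emph{similarity embedding} of $G$ if $x_u \cdot y_v \geq t$ exactly when $(u,v) \in E$. It is \emph{$\delta$-robust} if every non-edge has $x_u \cdot y_v \leq t - \delta \max_w \max(\|x_w\|^2, \|y_w\|^2)$.
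\end{enumerate}
We write $\uG$ for the undirected bipartite graph that has vertices $u_{out}, u_{in}$ for each $u \in V$, and joins $u_{out}$ to $v_{in}$ when $(u,v) \in E$.
\end{defn}

It will be easier to construct matrices of dot products than the vectors themselves.

\begin{defn}
A real $n \times n$ matrix $F$ is \emph{$(d,\gamma)$-factorable} if $F_{uv} = x_u \cdot y_v$ for some vectors in $\R^d$ of squared length at most $\gamma$. It is a \emph{separator} for $G$ if $F_{uv} \geq 1$ on edges and $F_{uv} \leq -1$ on non-edges.
\end{defn}

The following facts are standard; part (c) appears in~\cite{LMSS07}. Proofs are in the appendix.

\begin{lemma}
Let $F$ be $(d,\gamma)$-factorable and let $F'$ be $(d',\gamma')$-factorable.
\begin{enumerate}
\item[(a)] For real $a,a'$, the matrix $aF + a'F'$ is $(d+d', |a|\gamma + |a'|\gamma')$-factorable.
\item[(b)] If $\alpha,\beta$ map $V$ into a set of size $q$, then the matrix with entries $F_{uv}\,{\bf 1}[\alpha(u) = \beta(v)]$ is $(qd,\gamma)$-factorable.
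\item[(c)] Any matrix of rank at most $r$ with entries in $[-b,b]$ is $(r, b\sqrt{r})$-factorable.
\item[(d)] If $F$ is a separator for $G$, then its vectors, scaled to unit length, have margin $1/\gamma$. They form both a distance and a similarity embedding of $G$, each $(2/\gamma)$-robust.
\end{enumerate}
\label{lemma:rules}
\end{lemma}

We start with the case where the dimension may be as large as the rank.

\begin{thm}
If $A$ has rank $r \geq 2$, then $G$ has $(1/\sqrt{\sigma_1})$-robust distance and similarity embeddings into the unit sphere of $\R^r$.
\label{thm:sqrt}
\end{thm}

\begin{proof}
The least $\gamma$ for which $A$ is $(d,\gamma)$-factorable for some $d$ is denoted $\gamma_2(A)$. By a classical duality (see~\cite{LSS08}), it equals the maximum of $\sum_{u,v} A_{uv}B_{uv}a_ub_v$ over unit vectors $a,b$ and matrices $B$ of operator norm at most $1$. The rows and columns of such a $B$ have length at most $1$. Since $A_{uv}^2 = A_{uv}$, Cauchy-Schwarz gives
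$$ \Big(\sum_{u,v} A_{uv}B_{uv}a_ub_v\Big)^2 \ \leq \ \Big(\sum_{u,v} A_{uv}|a_u||b_v|\Big)\Big(\sum_{u,v} B_{uv}^2\,\frac{a_u^2+b_v^2}{2}\Big) \ \leq \ \sigma_1 .$$
Hence $A_{uv} = x_u \cdot y_v$ for vectors of squared length at most $\sqrt{\sigma_1}$. Project the $x_u$ onto the span of the $y_v$, and then the $y_v$ onto the span of the new $x_u$. Dot products are unchanged and lengths do not increase. The two families now span the same space, whose dimension must be $r$.

Scale the nonzero vectors to unit length. The zero vectors correspond to zero rows and columns of $A$. As $r \geq 2$, some non-edge $(u_0,v_0)$ lies in a nonzero row and a nonzero column. Assign $-x_{u_0}$ to each zero row and $-y_{v_0}$ to each zero column. Now edges have dot product at least $1/\sqrt{\sigma_1}$ and non-edges have dot product at most $0$. The corresponding squared distances are at most $2(1-1/\sqrt{\sigma_1})$ and at least $2$, and both claims follow.
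\end{proof}

\section{Trading dimension for robustness}

\begin{thm}
There is an absolute constant $C$ with the following property. Let $G$ be any directed graph with $n$ nodes and at least one edge, and let $\kappa = \min(\sigma_1,\Delta_+,\Delta_-)$. For every integer $d \geq C\kappa$, there are unit vectors in $\R^d$ that form both a distance and a similarity embedding of $G$, each with robustness
$$ \delta \ = \ \frac{1}{C\sqrt{\kappa}} \left(\frac{\kappa}{n}\right)^{C\kappa/d} .$$
These vectors have margin $\delta/2$.
\label{thm:main}
\end{thm}

By Lemma~\ref{lemma:rules}(d), our task is to find a $(d,2/\delta)$-factorable separator. We do this first for graphs of bounded outdegree, and then reduce the general case to that one.

\subsection{Graphs of bounded outdegree}

The classical construction~\cite{AFR85} places the nodes on a line and gives each node a nonnegative polynomial that vanishes at its $k$ out-neighbors. A product of $k$ factors can be tiny, and this is what destroys robustness. We will keep the products short by hashing the nodes into buckets and using a separate polynomial in each. As in the Count-Min sketch~\cite{CM05}, independent repetitions then make failures rare. There are two parameters: the typical number $s$ of out-neighbors in a bucket, and the number $L$ of repetitions. The point is that the dimension does not depend on $s$, while the size of the gap does not depend on $L$.

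\begin{lemma}
Let $k,s,L$ be positive integers, and suppose all outdegrees of $G$ are at most $k$. There is a random matrix $P$, with entries in $[0,1]$, that always vanishes on edges, is always $(34kL,\sqrt{34k})$-factorable, and satisfies
$$ \Pr\left(P_{uv} < \tfrac12 e^{-32s}\right) \ \leq \ e^{-sL} \qquad \mbox{for every non-edge $(u,v)$}.$$
\label{lemma:buckets}
\end{lemma}

\begin{proof}
We first describe a single repetition. Let $B = \lceil k/s \rceil$ and $r = \min(k,8s)$. Give each node $v$ a bucket $b(v) \in \{1,\ldots,B\}$ and a position $\theta_v \in [0,1]$, all independent and uniform. Let $S_{u,b}$ be the set of out-neighbors of $u$ in bucket $b$, and define
$$ f_{u,b}(\theta) =
\left\{
\begin{array}{ll}
\prod_{w \in S_{u,b}} (\theta - \theta_w)^2 & \mbox{if $|S_{u,b}| \leq r$} \\
0 & \mbox{otherwise}
\end{array}
\right.
\qquad \mbox{and} \qquad Q_{uv} = f_{u,b(v)}(\theta_v).
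$$
An empty product is $1$. The matrix $Q$ has entries in $[0,1]$ and vanishes on edges. Each row is a linear combination of the vectors $({\bf 1}[b(v)=b]\,\theta_v^i)_{v \in V}$, for $1 \leq b \leq B$ and $0 \leq i \leq 2r$. So the rank of $Q$ is at most $B(2r+1)$, which is at most $(2k/s)(17s)$ if $s \leq k$ and equals $2k+1$ if $s > k$. By Lemma~\ref{lemma:rules}(c), $Q$ is $(34k,\sqrt{34k})$-factorable.

Fix a non-edge $(u,v)$ and condition on $b(v)$ and $\theta_v$. Since $v$ is not an out-neighbor of $u$, the buckets and positions of those out-neighbors are still independent and uniform. Put
$$ X = |S_{u,b(v)}|, \qquad Z = \prod_{w \in S_{u,b(v)}} (\theta_v - \theta_w)^2 .$$
We have $k/B \leq s$ and $\int_0^1 |\theta_v - \theta|^{-1/2}\,d\theta \leq 2\sqrt{2} < 3$. Therefore
$$ \E\, e^{X} \leq \left(1+\frac{e-1}{B}\right)^k \leq e^{2s}, \qquad \E\, Z^{-1/4} \leq \left(1+\frac{2}{B}\right)^k \leq e^{2s} .$$
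By Markov's inequality, the events $X > 8s$ and $Z < e^{-32s}$ each have probability at most $e^{-6s}$. If neither occurs, then $X \leq r$ and $Q_{uv} = Z \geq e^{-32s}$.

Now let $P$ be the average of $L$ independent copies of $Q$. It is $(34kL,\sqrt{34k})$-factorable by Lemma~\ref{lemma:rules}(a). If $P_{uv} < \frac12 e^{-32s}$, then more than half of the copies have $Q_{uv} < e^{-32s}$. This has probability at most $2^L (2e^{-6s})^{L/2} \leq e^{-sL}$.
\end{proof}

A union bound over all pairs would now give robustness $\Omega(k^{-1/2}) \cdot n^{-O(k/d)}$. To obtain $n/k$ in place of $n$, we let a few non-edges fail and repair them afterwards. The repair uses a theorem on the widths of the Euclidean ball.

\begin{thm}[\cite{K77,GG84}]
There is an absolute constant $K \geq 1$ such that for all $1 \leq k \leq n$, some $k$-dimensional subspace $Y \subseteq \R^n$ satisfies
$$ \min_{y \in Y} \|a-y\|_\infty \ \leq \ K \sqrt{\frac{\ln(en/k)}{k}} \; \|a\|_2 \qquad \mbox{for all $a \in \R^n$}. $$
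\label{thm:width}
\end{thm}

\begin{lemma}
Let $1 \leq k \leq n$. If $W \in \{0,1\}^{n \times n}$ has at most $k^3/(16K^2n)$ ones, then there is a matrix $\widetilde{W}$ of rank at most $2k$ with $|\widetilde{W}_{uv} - W_{uv}| \leq 1/4$ for all $u,v$.
\label{lemma:repair}
\end{lemma}

\begin{proof}
At most $k$ rows contain more than $k^2/(16K^2n)$ ones. Leave these unchanged. Every other row has length at most $k/(4K\sqrt{n})$, and we replace it by its best approximation in $Y$. The error in each entry is at most $\frac14 \sqrt{(k/n)\ln(en/k)} \leq \frac14$.
\end{proof}

We can now build the separator. Its entries are bounded by a quantity smaller than its factorization parameter by a factor $\sqrt{k}$, which will be essential in the next subsection.

\begin{thm}
There is an absolute constant $C_1 \geq 1$ such that the following holds for all integers $1 \leq k \leq n$ and $d \geq 37k$, with $\rho = C_1 (n/k)^{C_1k/d}$. If all outdegrees of $G$ are at most $k$, or all indegrees are, then $G$ has a $(d,\rho\sqrt{k})$-factorable separator with entries in $[-\rho,\rho]$.
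\label{thm:degree}
\end{thm}

\begin{proof}
Transposing if necessary, assume that the outdegrees are bounded. Apply Lemma~\ref{lemma:buckets} with
$$ L = \left\lfloor \frac{d}{37k} \right\rfloor, \qquad s = \left\lceil \ln(16K^2) + \frac{3}{L}\ln\frac{n}{k} \right\rceil ,$$
and write $\epsilon = \frac12 e^{-32s}$. Call a non-edge {\it weak} if $P_{uv} < \epsilon$. The expected number of weak non-edges is at most $n^2e^{-sL} \leq k^3/(16K^2n)$; fix an outcome with no more than this. Let $W$ be the indicator matrix of the weak non-edges, take $\widetilde{W}$ from Lemma~\ref{lemma:repair}, and consider $T = P/\epsilon + \widetilde{W}$.
\begin{itemize}
\item On an edge, $P_{uv} = 0$ and $\widetilde{W}_{uv} \leq 1/4$, so $T_{uv} \leq 1/4$.
\item On a weak non-edge, $P_{uv} \geq 0$ and $\widetilde{W}_{uv} \geq 3/4$, so $T_{uv} \geq 3/4$.
\item On any other non-edge, $P_{uv} \geq \epsilon$ and $\widetilde{W}_{uv} \geq -1/4$, so $T_{uv} \geq 3/4$.
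\end{itemize}
Thus $F = 2J - 4T$ is a separator, where $J$ is the all-ones matrix. Its entries have absolute value at most $7 + 4/\epsilon \leq 11/\epsilon$. By Lemma~\ref{lemma:rules}(a,c), it is factorable in dimension $1 + 34kL + 2k \leq d$ with
$$ \gamma \ = \ 2 + \frac{4\sqrt{34k}}{\epsilon} + 5\sqrt{2k} \ \leq \ \frac{33\sqrt{k}}{\epsilon} .$$
Finally, $33/\epsilon \leq 66\,(16eK^2)^{32}(n/k)^{96/L}$ and $1/L \leq 74k/d$, so $33/\epsilon \leq \rho$ for a suitable $C_1$.
\end{proof}

\subsection{From degrees to singular values}

Theorem~\ref{thm:degree} does not yet give a bound in dimension $O(\sigma_1)$, since $\Delta_+$ and $\Delta_-$ can both be as large as $\sigma_1^2$. We would like to split the edges into pieces of small outdegree or small indegree. The difficulty is that a sum of separators need not be a separator for the union: the positive entry from one piece can be outweighed by negative entries from the others. So we give the pieces increasing weights, and mask each piece so that it vanishes on the edges of all other pieces of no greater weight. For this to be affordable, the degrees of the pieces must fall faster than the weights rise.

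\begin{lemma}
Let $G$ have at least one edge, and let $R > 1$. The vertices of $\uG$ can be given integer heights $h(\cdot)$ such that the edge sets
$$ E_j = \{(u,v) \in E: h(v_{in}) - h(u_{out}) = j\}, \qquad j \in \Z, $$
have the following property. For $j \geq 0$, all outdegrees in $E_j$ are at most $2\sigma_1R^{1-|j|}$. For $j < 0$, the same bound holds for all indegrees.
\label{lemma:heights}
\end{lemma}

\begin{proof}
The adjacency matrix $M$ of $\uG$ is nonnegative and has operator norm $\sigma_1$. Hence the series $p = \sum_{i \geq 0} (M/2\sigma_1)^i\,{\bf 1}$ converges, and coordinatewise we have $p \geq {\bf 1}$ and $Mp = 2\sigma_1(p - {\bf 1}) \leq 2\sigma_1 p$. Set $h(w) = \lfloor \log_R p(w) \rfloor$.

If $(u,v) \in E_j$ with $j \geq 0$, then $p(v_{in}) \geq R^{j-1}p(u_{out})$. But the sum of $p(v_{in})$ over all out-neighbors $v$ of $u$ is at most $2\sigma_1p(u_{out})$. So at most $2\sigma_1R^{1-j}$ edges of $E_j$ leave $u$. For $j < 0$, exchange the roles of $u_{out}$ and $v_{in}$.
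\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa$ equals $\Delta_+$ or $\Delta_-$, then Theorem~\ref{thm:degree} and Lemma~\ref{lemma:rules}(d) suffice. So let $\kappa = \sigma_1$. Apply Lemma~\ref{lemma:heights} with $R = 36C_1^2$, and assume $d \geq 814R\kappa$. Let $I$ be the set of integers $j$ with $2\kappa R^{1-|j|} \geq 1$. This finite set contains $0$ and every $j$ for which $E_j$ is nonempty.

{\it Separators for the pieces.} For $j \in I$, put
$$ k_j = \min\left(n, \lfloor 2\kappa R^{1-|j|} \rfloor\right), \qquad d_j = \lfloor 2^{-|j|}d/11 \rfloor .$$
Since $814 = 11 \cdot 37 \cdot 2$, we have $d_j \geq 37k_j$. Theorem~\ref{thm:degree} thus provides a separator $F^{(j)}$ for $(V,E_j)$ in dimension $d_j$. To estimate its parameters, use $\ln z \leq \sqrt{z}$ and $R \geq 16$ to get
$$ k_j \ln\frac{n}{k_j} \ = \ k_j\ln\frac{n}{\kappa} + k_j\ln\frac{\kappa}{k_j} \ \leq \ k_j \ln\frac{n}{\kappa} + \sqrt{\kappa k_j} \ \leq \ 2R\,4^{-|j|}\,\kappa\ln\frac{en}{\kappa} .$$
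Also $d_j \geq 2^{-|j|}d/22$. So if we define
$$ H = \frac{\kappa}{d}\ln\frac{en}{\kappa}, \qquad \rho_i = C_1\exp\left(44RC_1\,2^{-i}H\right) \geq 1 \quad (i \geq 0), $$
then $F^{(j)}$ is $(d_j, \rho_{|j|}\sqrt{k_j})$-factorable and has entries in $[-\rho_{|j|},\rho_{|j|}]$.

{\it Combining the pieces.} Define weights $w_0, w_1, \ldots$ and masks $D^{(j)}$ by
$$ w_i = 1 + 2\sum_{0 \leq i'<i} w_{i'}\rho_{i'}, \qquad D^{(j)}_{uv} = {\bf 1}\big[\,h(u_{out}) + j \equiv h(v_{in}) \ \ (\mathrm{mod}\ 2|j|+1)\,\big], $$
and set
$$ F_{uv} = \sum_{j \in I} w_{|j|}\, D^{(j)}_{uv}\, F^{(j)}_{uv} .$$
We check that $F$ is a separator for $G$.
\begin{itemize}
\item Suppose $(u,v) \notin E$. Then $F^{(j)}_{uv} \leq -1$ for all $j$. Since $D^{(0)}_{uv} = 1$ and $w_0 = 1$, we get $F_{uv} \leq -1$.
\item Suppose $(u,v) \in E_j$. Term $j$ contributes at least $w_{|j|}$. If $j' \neq j$ and $|j'| \geq |j|$, then $0 < |j-j'| \leq 2|j'|$, so $D^{(j')}_{uv} = 0$. The remaining terms contribute at least $-2\sum_{i<|j|} w_i\rho_i$. Hence $F_{uv} \geq 1$.
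\end{itemize}

{\it The cost.} By Lemma~\ref{lemma:rules}(a,b), $F$ is factorable in dimension
$$ \sum_{j \in I} (2|j|+1)d_j \ \leq \ \frac{d}{11}\sum_{j \in \Z} (2|j|+1)2^{-|j|} \ = \ d, $$
with $\gamma = \sum_{j \in I} w_{|j|}\rho_{|j|}\sqrt{k_j}$. The weights satisfy $w_{i+1} = (1+2\rho_i)w_i \leq 3\rho_iw_i$, and so
$$ w_i\rho_i \ \leq \ 3^i\rho_0\rho_1\cdots\rho_i \ \leq \ C_1(3C_1)^i e^{88RC_1H} .$$
Our choice of $R$ gives $\sqrt{k_j} \leq \sqrt{2R\kappa}\,(6C_1)^{-|j|}$. Therefore
$$ \gamma \ \leq \ 2C_1\sqrt{2R\kappa}\; e^{88RC_1H} \sum_{i \geq 0} 2^{-i} \ = \ 4C_1\sqrt{2R\kappa}\; e^{88RC_1H} .$$
Since $e^H \leq e\,(n/\kappa)^{\kappa/d}$, this is at most $2C\sqrt{\kappa}\,(n/\kappa)^{C\kappa/d}$ for a large enough absolute constant $C$. Lemma~\ref{lemma:rules}(d) completes the proof.
\end{proof}

\begin{open}
Does Theorem~\ref{thm:main} hold with $\kappa$ replaced by the degeneracy of $\uG$, which can be much smaller?
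\end{open}

After padding with zeros, the theorem also covers $N \times n$ matrices with $k$ ones per row, giving margin $\Omega(k^{-1/2})\cdot(nN)^{-O(k/d)}$. We do not know whether the dependence on $N$ is necessary when $N$ is far larger than $n$.

\begin{open}
Does the matrix containing all $\binom{n}{k}$ rows with $k$ ones have margin $n^{-O(1)}$ in dimension $O(k)$?
\end{open}

\subsection{Precision}

As the dimension falls, each coordinate must be specified more accurately. These two effects balance, so the total storage does not increase.

\begin{cor}
In Theorem~\ref{thm:main}, at the cost of a constant factor in $\delta$, each vector can be taken proportional to an integer vector that is described by $O(d + \kappa\log n)$ bits.
\label{cor:bits}
\end{cor}

The proof, by randomized rounding, is given in the appendix.

\section{Lower bounds}

We now show that, in terms of $n$, $\kappa$ and $d$, only the constants in Theorem~\ref{thm:main} can be improved. The embeddings below need not lie on the sphere, and their diameter is unrestricted.

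\begin{thm}
There is an absolute constant $c > 0$ such that for all integers $n \geq k \geq 1/c$, some directed graph on $n$ nodes has $\Delta_+, \Delta_-, \sigma_1 \leq k$ and the following property. If it has a $\delta$-robust distance or similarity embedding into $\R^d$, for any $\delta > 0$, then
$$ d \geq ck \qquad \mbox{and} \qquad \delta \ \leq \ \frac{1}{c\sqrt{k}}\left(\frac{k}{n}\right)^{ck/d} .$$
\label{thm:lower}
\end{thm}

The graph has two parts: one limits robustness in high dimension, and the other in low dimension.

\subsection{Projective geometries}

The first part rests on a version, for distances, of the spectral bound on margins~\cite{F02}.

\begin{lemma}
Suppose a directed graph on $N$ nodes has all indegrees and outdegrees equal to $D$, where $0 < D < N$, and second singular value $\lambda < D$. Then any $\delta$-robust distance embedding satisfies
$$ 1+\delta \ \leq \ \frac{1+\lambda/(N-D)}{1-\lambda/D} .$$
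\label{lemma:spectral}
\end{lemma}

\begin{proof}
Let $\bar{x}, \bar{y}$ be the means of the two families of vectors, and write $x_u' = x_u - \bar{x}$ and $y_v' = y_v - \bar{y}$. Set
$$ S = \|\bar{x}-\bar{y}\|^2 + \frac1N\sum_u \left(\|x_u'\|^2 + \|y_u'\|^2\right), \qquad T = \frac{2}{N}\sum_{(u,v) \in E} x_u' \cdot y_v' .$$
Then $S > 0$, since the vectors do not all coincide. Each coordinate of the centered families is orthogonal to the all-ones vector, which is the top singular vector on both sides; hence $T \leq \lambda S$. By regularity, the average of $\|x_u-y_v\|^2$ is $S - T/D$ over edges and $S + T/(N-D)$ over non-edges. It follows that $t^2 \geq S(1-\lambda/D)$ and $(1+\delta)t^2 \leq S(1+\lambda/(N-D))$.
\end{proof}

Take $A$ to be the point-hyperplane incidence matrix of the projective space of dimension $r \geq 2$ over the field with $q$ elements. Here $N = (q^{r+1}-1)/(q-1)$ and $D = (q^r-1)/(q-1)$. The matrix $AA^T$ is $q^{r-1}$ times the identity plus a multiple of $J$, so $\lambda = q^{(r-1)/2}$. Setting $r=2$, and then $q=2$, we obtain the following.

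\begin{cor}
Distance embeddings of projective planes have robustness at most $(1+o(1))/\sqrt{\sigma_1}$ as $q \to \infty$. Distance embeddings of binary projective spaces, with $N = 2^{r+1}-1$ nodes, have robustness $O(1/\sqrt{N})$.
\label{cor:projective}
\end{cor}

\subsection{Random regular graphs}

The second part comes from counting. Split $N = km$ nodes into $k$ groups of size $m$. Let $\mathcal{G}(k,m)$ consist of the directed graphs in which, for each of the $k^2$ ordered pairs of groups, the edges from the first group to the second form a bijection. All indegrees and outdegrees equal $k$. With $\ell = \ln m$,
$$ |\mathcal{G}(k,m)| \ = \ (m!)^{k^2} \ \geq \ e^{Nk(\ell-1)} .$$
In particular, some of these graphs need $\Omega(k\ell)$ bits per node, so Corollary~\ref{cor:bits} is of optimal order when $\kappa \leq n^{0.99}$ and $d \leq \kappa\log n$.

We show that a robust embedding in low dimension would describe such a graph too briefly. Encoding arguments of this kind were used by Larsen and Nelson~\cite{LN17} and by Alon and Klartag~\cite{AK17}, and we borrow the use of random rounding from the latter. Part (a) below is the usual counting bound for sign rank~\cite{AFR85,AMY16}.

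\begin{lemma}
There is an absolute integer constant $C_0 \geq 2$ such that for all $k,m \geq C_0$, some graph in $\mathcal{G}(k,m)$ has
\begin{enumerate}
\item[(a)] no distance embedding of dimension $d \leq k/20$, and
\item[(b)] no $(k^{-1/2}e^{-H/16})$-robust distance embedding into $\R^d$, for any $d$ with $H = k\ell/d \geq C_0$.
\end{enumerate}
\label{lemma:counting}
\end{lemma}

\begin{proof}
We count the graphs that violate each condition, taking $C_0$ large enough throughout.

For (a), it suffices to consider $d = \lfloor k/20 \rfloor \geq k/40$. By raising the threshold slightly and rescaling, we may assume that $t=1$ and that no distance $\|x_u - y_v\|$ equals $1$. The graph is then determined by the signs of $N^2$ quadratics in $2Nd$ variables. Warren's theorem~\cite{W68} states that $a$ quadratics in $b \leq a$ variables have at most $(8ea/b)^b$ sign patterns without zeros. This leaves at most $(160em)^{Nk/10} \leq e^{Nk\ell/2}$ graphs.

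For (b), fix $d$ with $H \geq C_0$, and put
$$ \delta = k^{-1/2}e^{-H/16}, \qquad \eta = \frac{\delta}{24\sqrt{\ell}}, \qquad \mbox{so that} \quad \eta\sqrt{d} = \frac{e^{-H/16}}{24\sqrt{H}} \leq 1 .$$
Let $\mathcal{B}$ be the set of graphs in $\mathcal{G}(k,m)$ that have a $\delta$-robust distance embedding into $\R^d$. For each $G \in \mathcal{B}$, fix such an embedding with $t=1$ (a threshold of $0$ can first be raised slightly), and a rooted spanning tree of each component of $\uG$. Translate each component separately so that its root is at the origin. From now on, we only look at distances within components.

{\it Rounding.} For each of the $2N$ vertices of $\uG$, choose an independent, uniformly random translate of the lattice $\eta\Z^d$. These translates are shared by all $G \in \mathcal{B}$. Move each vector to the nearest point of its own lattice, obtaining $\tilde{x}_u$ and $\tilde{y}_v$. The displacements are independent and uniform on $[-\eta/2,\eta/2]^d$. We {\it guess} that $(u,v)$ is an edge if $u_{out}$ and $v_{in}$ lie in the same tree and
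$$ Y_{uv} \ = \ \|\tilde{x}_u - \tilde{y}_v\|^2 - d\eta^2/6 \ \leq \ 1+\delta/2 .$$

Pairs in different trees are always guessed correctly. For a pair in the same tree, write $z = x_u - y_v$ and $\tilde{x}_u - \tilde{y}_v = z + \zeta$, and let $U = \max(1,\|z\|^2)$. The coordinates of $\zeta$ are independent, lie in $[-\eta,\eta]$, and have mean $0$ and variance $\eta^2/6$. Thus
$$ Y_{uv} - \|z\|^2 \ = \ \sum_{i=1}^d \left(2z_i\zeta_i + \zeta_i^2 - \eta^2/6\right) $$
is a sum of independent terms of mean zero. The $i$th term ranges over an interval of length at most $4\eta|z_i| + \eta^2$, and the squares of these lengths sum to at most $32\eta^2\|z\|^2 + 2\eta^4d \leq 34\eta^2U$. By robustness, either $\|z\|^2 \leq 1$ or $\|z\|^2 \geq 1+\delta$. As $\delta \leq 1$, in both cases $\|z\|^2$ is at least $\delta U/4$ away from $1+\delta/2$. By Hoeffding's inequality, the guess is wrong with probability at most
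$$ \exp\left(-\frac{2(\delta U/4)^2}{34\eta^2U}\right) \ \leq \ \exp\left(-\frac{\delta^2}{272\eta^2}\right) \ \leq \ m^{-2} .$$
The expected number of wrong guesses is therefore at most $k^2$, and with probability at least $1/2$ there are at most $2k^2$. By averaging, we can fix the lattices so that this happens for at least half of the graphs in $\mathcal{B}$.

{\it Encoding.} Each graph in that half is determined by three pieces of data.
\begin{itemize}
\item The rooted forest. Each vertex names its parent or itself, giving at most $(2N)^{2N} \leq e^{Nk\ell/8}$ choices.
\item The rounded vectors, listed with parents before children. Each lies within distance $1 + \eta\sqrt{d} \leq 2$ of its parent's rounded vector, or of the origin if it is a root. The lattice cubes around the candidate points fit in a ball of radius $5/2$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. So the number of candidates is at most
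$$ \left(\frac{11}{\eta\sqrt{d}}\right)^d = \left(264\sqrt{H}\,e^{H/16}\right)^d \leq e^{dH/8} = e^{k\ell/8} .$$
Over all $2N$ vectors, this gives at most $e^{Nk\ell/4}$ choices.
\item The set of wrong guesses. It consists of at most $2k^2$ of the $k^2m^2$ pairs, giving at most $(em^2/2)^{2k^2} \leq e^{Nk\ell/8}$ choices.
\end{itemize}
Hence $|\mathcal{B}| \leq 2e^{Nk\ell/2}$. There are at most $k\ell$ values of $d$ to consider, so at most $(2k\ell+1)e^{Nk\ell/2}$ graphs violate (a) or (b). This is less than $e^{Nk(\ell-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k' = \lfloor k/(2C_0) \rfloor$ and $m = \lfloor n/(2k') \rfloor$. For large $k$, we have $k' \geq \max(C_0, k/(4C_0))$ and $m \geq \lfloor C_0n/k \rfloor \geq \max(C_0,n/k)$. Let $G_1 \in \mathcal{G}(k',m)$ be given by Lemma~\ref{lemma:counting}; it has at most $n/2$ nodes. Let $G_2$ be a binary projective space with between $k/8$ and $k/2$ nodes. Let $G$ be their disjoint union, padded with isolated nodes to size $n$. Its indegrees and outdegrees are at most $k$, and so $\sigma_1 \leq \sqrt{\Delta_+\Delta_-} \leq k$.

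A $\delta$-robust distance embedding of $G$ into $\R^d$ restricts to each part. From $G_1$ we get $d > k'/20$. Let $H = k'(\ln m)/d$. If $H \geq C_0$, then $G_1$ forces $\delta < e^{-H/16}/\sqrt{k'}$. If $H < C_0$, then $G_2$ forces $\delta = O(1/\sqrt{k})$. In either case $\delta = O(e^{-H/16}/\sqrt{k})$, and the claim follows because $H \geq k\ln(n/k)/(4C_0d)$.

For a $\delta$-robust similarity embedding, we use a conversion from~\cite{BD20}. Rescale so that the longest vector has length $1$; then $|t| \leq 1$, since $G$ has both edges and non-edges. Bring all vectors to unit length using one new coordinate for the $x_u$ and another for the $y_v$. Squared distances are now at most $2-2t$ on edges, and at least $2-2t+2\delta \geq (2-2t)(1+\delta/2)$ on non-edges. This is a $(\delta/2)$-robust distance embedding in dimension $d+2 \leq 3d$, so the same conclusions hold with a smaller $c$.
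\end{proof}

\appendix

\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lemma:rules}}

\begin{proof}
(a) To factor $aF$, multiply all vectors by $\sqrt{|a|}$, and negate the $x_u$ if $a<0$. To factor a sum, concatenate the vectors.

(b) Use the vectors $e_{\alpha(u)} \otimes x_u$ and $e_{\beta(v)} \otimes y_v$, where the $e_i$ are the coordinate vectors of $\R^q$.

(c) We may assume that the rank is exactly $r \geq 1$. Write the entries as $x_u \cdot y_v$, with the $y_v$ spanning $\R^r$. By John's theorem, some invertible linear map takes the convex hull of the $\pm y_v$ to a body that lies within the unit ball and contains the ball of radius $1/\sqrt{r}$. Apply this map to the $y_v$ and its inverse transpose to the $x_u$. Then $\|y_v\| \leq 1$. Since $|x_u \cdot y| \leq b$ for all $y$ in the body, $\|x_u\| \leq b\sqrt{r}$. Scaling the two families by reciprocal factors balances these bounds.

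(d) The vectors are nonzero because $|F_{uv}| \geq 1$, and normalizing divides each dot product by at most $\gamma$. The dot products are then at least $1/\gamma$ on edges and at most $-1/\gamma$ on non-edges, which is a $(2/\gamma)$-robust similarity embedding. The squared distances are at most $2-2/\gamma$ on edges, and at least $2+2/\gamma \geq (2-2/\gamma)(1+2/\gamma)$ on non-edges.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bits}}

\begin{proof}
Take the unit vectors of Theorem~\ref{thm:main}, which have margin $\mu = \delta/2$, and let
$$ \eta = \min\left(\frac{1}{\sqrt{d}}, \ \frac{\mu}{10\sqrt{\ln 2n}}\right). $$
Round each coordinate independently to one of the two adjacent multiples of $\eta$, preserving its expectation. The rounded vectors $\tilde{x}_u, \tilde{y}_v$ have length at most $1+\eta\sqrt{d} \leq 2$, and
$$ \tilde{x}_u \cdot \tilde{y}_v - x_u \cdot y_v \ = \ (\tilde{x}_u - x_u) \cdot y_v + \tilde{x}_u \cdot (\tilde{y}_v - y_v) .$$
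Apply Hoeffding's inequality to both terms, conditioning on $\tilde{x}_u$ for the second. Each exceeds $\mu/4$ in absolute value with probability at most $2\exp(-\mu^2/(32\eta^2)) \leq 2(2n)^{-3}$. There are $2n^2$ such events, so for some outcome none of them occurs. The matrix with entries $(2/\mu)\,\tilde{x}_u \cdot \tilde{y}_v$ is then a $(d,8/\mu)$-factorable separator. By Lemma~\ref{lemma:rules}(d), the normalized vectors are $(\delta/8)$-robust.

Each rounded vector equals $\eta z$ for some $z \in \Z^d$ with $\|z\|^2 \leq 4/\eta^2$. A prefix-free code stores the coordinate $z_i$ in $O(\log(2+z_i^2))$ bits. By concavity, the total is $O(d\log(2+4/(\eta^2d)))$. Finally,
$$ \frac{1}{\eta^2d} \ \leq \ 1 + 400\,C^2\;\frac{\kappa\ln 2n}{d}\left(\frac{n}{\kappa}\right)^{2C\kappa/d}, $$
so the logarithm is $O(1+(\kappa/d)\log n)$, as required.
\end{proof}

\end{document}
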